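# Assortment Optimization under Weakly Dependent Utilities: An Approximation Scheme from Simulation Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cardinality-constrained assortment optimization under a random utility model that can only be simulated. We call the utilities weakly dependent if learning that a product's utility equals $u$, rather than being at most $u$, changes the distribution of the set of products with utility above $u$ by at most a constant factor. Examples include independent utilities, Markov random fields of bounded weighted degree, and mixed logit models with bounded heterogeneity. For a constant number of such customer segments, each simulated separately, we show that a polynomial-size lifting of the exclusion set formulation solves the sample average approximation, with a certificate, to within any fixed fraction of the largest revenue. If the no-purchase utility also depends weakly on the others, the same algorithm finds a $(1-\epsilon)$-optimal assortment. For fixed $\epsilon$, its running time is then polynomial in the number of products and in the ratio of the largest revenue to the optimal expected revenue. The degree of the polynomial is large. It grows polynomially with the dependence factor, which is necessary under the randomized exponential time hypothesis.

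## 1. Introduction

A firm that has fitted a random utility model can nearly always simulate it. Finding a good assortment under that model is harder. Each of the standard choice models has required its own algorithm, usually built on a formula for the choice probabilities.

Khalid and Sturt (2025) advocate a single method for all models: simulate customers, and find the assortment that is best for them. To solve this *sample average approximation*, they introduce a mixed-integer program whose variables are indexed by *exclusion sets*, the sets of products that head a sampled ranking. Their experiments are encouraging, and they ask for faster Monte-Carlo algorithms for independent utilities. Their proposal also raises a more basic question. Can one simulation-based algorithm, which knows nothing about the form of the model, come with the polynomial-time guarantees that we expect of specialized algorithms?

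Some restriction is needed, because the problem is hard to approximate under general random utility models (Aouad et al. 2018). An approximation scheme for independent utilities was found only recently (Bowers et al. 2025). But independence is often what a firm wants to give up when it turns to simulation.

In this paper, we show that independence is not needed. It suffices that the set of products at the top of a customer's ranking is not too informative about which product comes next. This condition allows utilities to be substantially correlated, through interactions of any order and latent variables of any dimension. It is a condition on exclusion sets, and the exclusion set formulation is what allows us to exploit it.

### 1.1. Related Literature

The exclusion set formulation strengthens the formulation of Bertsimas and Mišić (2019) with inequalities of Ma (2023). The statistical accuracy of the sample average approximation is classical (Kleywegt et al. 2002). Our concern is the time needed to solve it.

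Approximation schemes are known for mixed logit with a constant number of classes (Rusmevichientong et al. 2014), the exponomial model (Aouad et al. 2023), and logit with rank cutoffs (Bai et al. 2024). For general random utility models, revenue-ordered assortments lose a factor logarithmic in the ratio of the largest to the smallest revenue (Berbeglia and Joret 2020).

The closest result is the polynomial-time approximation scheme of Bowers et al. (2025) for unconstrained assortments under independent, explicitly given discrete utilities. We allow dependence and a cardinality constraint, and we use only samples. Their scheme remains polynomial when the optimal revenue is exponentially smaller than the largest revenue, where plain simulation cannot succeed. Our Lemma 5(b) is a version of their *utility alignment* property for dependent utilities, and our grid plays the role of their utility bins.

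Markov random fields of bounded weighted degree are a standard model of weak dependence in mechanism design. Cai and Oikonomou (2021) and Livanos et al. (2024) show that simple mechanisms are approximately optimal there, with factors that grow with the degree. We know of no earlier approximation scheme for assortment optimization in that model.

Our lifting follows Sherali and Adams (1990). Conditioning a lifted solution and then rounding independently is the method of Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012). For dense constraint satisfaction, see Fernandez de la Vega and Kenyon-Mathieu (2007) and Yoshida and Zhou (2014). Those results do not apply directly, because a customer's choice involves unboundedly many products and a good assortment may contain a vanishing fraction of them. Moreover, a hierarchy that is tight on a dense instance need not be tight on a sample from it (Barak, Hardt, Holenstein and Steurer 2011).

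### 1.2. Contributions

Let $\Gamma$ be the dependence factor and $m$ the number of segments. Our main results are as follows.

1. **A nearly tight relaxation.** For fixed $\Gamma$, $m$ and $\epsilon$, and a sufficiently large polynomial number of samples, polynomially many linear programs of polynomial size solve the sample average approximation to within $\epsilon$ times the largest revenue, with high probability. Their upper bound is valid whether or not the utilities are weakly dependent (Theorem 1(a,b)).

2. **A multiplicative guarantee.** If the no-purchase utility is also weakly dependent, the same algorithm is $(1-\epsilon)$-optimal. The sample size then also depends polynomially on the ratio of the largest revenue to the optimal expected revenue (Theorem 1(c)).

3. **The cost of dependence.** The exponent in our running time is polynomial in $\Gamma$. Under the randomized exponential time hypothesis, it cannot be reduced to $\Gamma^{1-\sigma}$ for any $\sigma>0$ (Theorem 2).

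These are results about complexity. The exponents are far too large for the algorithm to be run as stated.

The paper is organized as follows. Section 2 gives the setting, Section 3 the algorithm, and Section 4 its analysis. Section 5 presents the lower bound, and Section 6 concludes. Omitted proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem Setting

The products are $[N]=\{1,\dots,N\}$, and $0$ denotes the no-purchase option. The revenues $r_j>0$ are scaled so that $\max_j r_j=1$. An assortment $S\subseteq[N]$ is feasible if $|S|\le B$, where $B\in[N]$. Customers belong to segments $g\in[m]$ with known shares $\alpha_g$. Each segment has a distribution $\mathbb P_g$ of utility vectors $(U_0,\dots,U_N)$ that we can simulate. The following assumption holds throughout.

**Assumption 1.** In each segment, $U_1,\dots,U_N$ have continuous marginal distributions, and $U_0,\dots,U_N$ are distinct almost surely.

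It is convenient to view a ranking as a race in which option $j$ arrives at time $T_j=e^{-U_j}$. The customer takes the first available option to arrive. Define the exclusion sets
$$E(t)=\{i\in[N]:T_i<t\},\qquad E_j=E(T_j).$$
The expected revenue is
$$R(S)=\sum_g\alpha_g\sum_{j\in S}r_j\,\mathbb P_g(T_j<T_0,\ S\cap E_j=\emptyset),$$
and $v^*$ is its maximum over feasible assortments. We drop the subscript $g$ when the segment is fixed.

### 2.2. Sample Average Approximation

Draw $K$ independent utility vectors from each segment. Hats denote empirical quantities. The sample average approximation is to compute $\hat v=\max_{|S|\le B}\hat R(S)$.

The formulation of Khalid and Sturt (2025) has a variable $x_j$ for each product and a variable $z_E$ for each set $E(t)$ that occurs in the sample. Call $(E,j)$ a *sampled pair* if $E=E_j$ for some sampled customer. The constraints are
$$0\le z_{E\cup\{j\}}-z_E\le x_j\le z_{E\cup\{j\}}\le1\ \text{ for all sampled pairs},\qquad z_\emptyset=0,\quad x\ge0,\quad \sum_jx_j\le B. \tag{1}$$
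The objective is
$$F=\sum_g\alpha_g\sum_jr_j\,\hat{\mathbb E}_g\big[\mathbb I\{T_j<T_0\}(z_{E_j\cup\{j\}}-z_{E_j})\big].$$
We identify an assortment $S$ with the point $x_j=\mathbb I\{j\in S\}$, $z_E=\mathbb I\{E\cap S\ne\emptyset\}$, at which $F=\hat R(S)$. Unlike Khalid and Sturt, we retain the exclusion sets that come after the no-purchase option.

### 2.3. Weak Dependence

Fix $\Gamma\ge1$. Our main assumption concerns only the products.

**Assumption 2.** In each segment, for all $j\in[N]$, all $E\subseteq[N]\setminus\{j\}$, and almost every $t$ under the law of $T_j$,
$$\Gamma^{-1}\,\mathbb P(E(t)=E\mid T_j\ge t)\le\mathbb P(E(t)=E\mid T_j=t)\le\Gamma\,\mathbb P(E(t)=E\mid T_j\ge t).$$

By Bayes' rule, this says that knowing which products have arrived changes the hazard rate of any other product by a factor of at most $\Gamma$. The marginal distributions are unrestricted. For the multiplicative guarantee we add the following.

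**Assumption 3.** In each segment there is a nonincreasing $s:[0,\infty)\to[0,1]$ such that, almost surely, $s(t)/\Gamma\le\mathbb P(T_0>t\mid T_1,\dots,T_N)\le s(t)$ for all $t$.

**Proposition 1.** *Assumptions 2 and 3 hold for segments of types (a)–(c). Assumption 2 holds for type (d).*

*(a) Independent utilities, with $\Gamma=1$.*

*(b) Markov random fields of weighted degree $\Delta$, with $\Gamma=e^{4\Delta}$. These have density proportional to $\exp(\sum_i\psi_i(u_i)+\sum_e\psi_e(u_e))$, where $e$ ranges over subsets of $\{0,\dots,N\}$ and $|\sum_{e\ni i}\psi_e|\le\Delta$ for each $i$.*

*(c) Utilities $U_0=\zeta_0$ and $U_j=\nu_j+W_j+\zeta_j$, with $\Gamma=e^{2\kappa}$. Here the $\nu_j$ are constants, $W$ has any distribution on $[-\kappa,\kappa]^N$, and the $\zeta_j$ are i.i.d. standard Gumbel or logistic variables independent of $W$.*

*(d) Races in which product $j$ arrives at rate $\nu_ja_j$, where $\nu_j>0$ is constant and $a_j\in[1,\Gamma]$ is any function of the ordered list of earlier arrivals. The no-purchase utility is arbitrary.*

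Type (c) includes mixed logit with any number of classes, and the neural models of Aouad and Désir (2022), provided that their heterogeneity is bounded. Type (d) includes logit with rank cutoffs, with $\Gamma=1$. With $m$ segments of type (a), we obtain mixtures of $m$ exponomial models.

## 3. The Lifted Exclusion Set Formulation

### 3.1. The New Formulation

Given $\epsilon\in(0,1/2)$, set
$$\Lambda=\lceil m\Gamma/\epsilon\rceil,\quad C=2\Lambda^2,\quad \eta=\Lambda^{-44},\quad M=C/\eta,\quad I=mM/\eta,$$
$$d=\lceil45\Gamma C+\log(1/\eta)\rceil,\qquad L=I+d+2.$$
If $B\le\Lambda^3$, we solve the sample average approximation by enumeration and report the upper bound $\bar v=\hat v$. Otherwise we proceed in three steps.

**Step 1: Branching.** In each segment, let $K_j(t)$ be the number of samples with $T_j\ge t$. The Nelson–Aalen estimate of the cumulative hazard is
$$\hat H_j(t)=\sum_{k=K_j(t)+1}^K\frac1k.$$
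A *grid* consists of times $0=t_0<\dots<t_M=\tau$ for each segment. A product is *eligible* if $\hat H_j(\tau)\le2C$ in every segment. The polytope $Q$ of the grid is defined by (1), by $x_j=0$ for ineligible $j$, and, in each segment, by
$$\sum_j\big(\hat H_j(t_b)-\hat H_j(t_{b-1})\big)x_j\le2\eta\quad(b\in[M]),\qquad \sum_j\hat H_j(\tau)x_j\ge C. \tag{2}$$
Let $F_\tau$ be $F$ with $T_0$ replaced by $\tau\wedge T_0=\min\{\tau,T_0\}$ in each segment. Both $Q$ and $F_\tau$ depend only on the positions of the grid among the sampled arrival times. Hence there are at most $(KN+1)^{mM}$ grids to consider.

**Lemma 1.** *If $K\ge4e^{2C}/\eta$, then almost surely every nonempty feasible assortment lies in the polytope of some grid.*

**Step 2: Lifting.** Write each constraint of $Q$ as $q\ge0$, counting an equality as two inequalities, and call the affine function $q$ a *slack*. A *level-$\ell$ solution* is a linear functional $\mu$ on polynomials in $(x,z)$ of degree at most $\ell$ such that:

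- $\mu[1]=1$;
- $\mu$ is nonnegative on every product of at most $\ell$ slacks;
- $\mu[(x_j^2-x_j)P]=0$ for all $j$ and all $P$ of degree at most $\ell-2$.

These are linear constraints on $\mu$. Evaluation at an assortment in $Q$ satisfies them.

**Lemma 2.** *Let $\mu$ be a level-$\ell$ solution, $\ell\ge2$.*

*(a) It is nonnegative on every product of at most $\ell$ affine functions that are nonnegative on $Q$.*

*(b) Let $q$ be a slack. If $\mu[q]>0$, then $P\mapsto\mu[qP]/\mu[q]$ is a level-$(\ell-1)$ solution, called $\mu$ conditioned on $q$. If $\mu[q]=0$, then $\mu[qP]=0$ whenever $\deg P<\ell$.*

*(c) For sampled pairs and $\deg P\le\ell-2$, we have $\mu[(z_{E\cup\{j\}}-z_E)P]=\mu[x_j(1-z_E)P]$.*

For every grid that has a level-$L$ solution, we solve two linear programs over those solutions. The first maximizes $\mu[F]$, and we report its largest value over all grids as $\bar v$. The second maximizes $\mu[F_\tau]$.

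**Step 3: Rounding.** For $p\in[0,1]^N$, let $\hat R(p)$ be the mean of $\hat R(S)$ when each $j$ is included independently with probability $p_j$.

**Lemma 3.** *If $\sum_jp_j\le B$ and $B>\Lambda^3$, a feasible $S$ with $\hat R(S)\ge(1-1/\Lambda)^2\hat R(p)$ can be found in polynomial time.*

For each grid, take an optimal solution of the second program and condition it on every possible sequence of fewer than $I$ slacks. For each resulting $\mu'$, apply Lemma 3 to $p=\mu'[x]$. We return the assortment $\hat S$ with the largest value of $\hat R$.

### 3.2. Main Result

**Theorem 1.** *Let $\epsilon\in(0,1/2)$ and $\beta\in(0,1)$, and run the algorithm with accuracy a sufficiently small universal multiple of $\epsilon$. There is $D=(m\Gamma/\epsilon)^{O(1)}$ such that the following holds with $K_0=(N+1)^D\log(2/\beta)$. For $K\ge K_0$, the running time is $(KN)^D$ times a polynomial in the bit length of the revenues and shares, and:*

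*(a) Almost surely, $\hat R(\hat S)\le\hat v\le\bar v$.*

*(b) Under Assumption 2, with probability at least $1-\beta$,*
$$\bar v\le\hat R(\hat S)+\epsilon\qquad\text{and}\qquad R(\hat S)\ge v^*-\epsilon.$$

*(c) Under Assumptions 2 and 3, if $K\ge K_0/(v^*)^2$, then $R(\hat S)\ge(1-\epsilon)v^*$ with probability at least $1-\beta$.*

Part (a) means that a firm need not verify weak dependence. The gap $\bar v-\hat R(\hat S)$ certifies the quality of $\hat S$ on the sample in any case, and part (b) says that weak dependence makes this gap small.

Some dependence on $v^*$ in part (c) is unavoidable. Suppose that $B=1$ and that only one of two products is ever preferred to the no-purchase option. Identifying that product can take $\Omega(1/v^*)$ samples.

## 4. Analysis of the Formulation

By Lemma 2(c), the only nonlinear term in the formulation is $x_j(1-z_E)$. If $x_j$ and $z_E$ were uncorrelated under $\mu$ for all sampled pairs, independent rounding would lose nothing. Conditioning removes the correlation when the product and the exclusion set are drawn *separately*. We use Assumption 2 to transfer this to pairs drawn from the *same customer*.

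We treat parts (b) and (c) together. For (b), put $v=1$ and $s\equiv1$. For (c), put $v=v^*$ and take $s$ from Assumption 3. In both cases $\mathbb P(T_0>t\mid T_1,\dots,T_N)\le s(t)$. We write $\lesssim$ for inequality up to a universal constant.

### 4.1. Properties of the True Model

Fix a segment. Let $H_j(t)=-\log\mathbb P(T_j\ge t)$ and $H_S=\sum_{j\in S}H_j$. The law of $T_j$ is $\mathbb P(T_j\ge t)\,dH_j(t)$ on $\{H_j<\infty\}$. Assumption 2 therefore gives, for every measurable $\varphi\ge0$,
$$\Gamma^{-1}J\le\mathbb E\,\varphi(T_j,E_j)\le\Gamma J,\qquad J=\int\mathbb E\big[\varphi(t,E(t))\,\mathbb I\{j\notin E(t)\}\big]\,dH_j(t). \tag{3}$$

**Lemma 4.** *If $H_A(t)<\infty$, then*
$$\mathbb P(A\subseteq E(t))\le\prod_{j\in A}\Gamma H_j(t),\qquad e^{-\Gamma H_A(t)}\le\mathbb P(A\cap E(t)=\emptyset)\le e^{-H_A(t)/\Gamma}.$$

The next lemma keeps our errors proportional to $v$. Define $c_j(t)=\alpha r_j\int_0^ts\,dH_j$, where $\alpha$ is the share of the segment.

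**Lemma 5.** *(a) Let $a\ge1$ and $x\in[0,1]^N$ with $\sum_jx_j\le B$. If $\sum_jH_j(t)x_j\le a$, and $H_j(t)\le a$ whenever $x_j>0$, then $\sum_jc_j(t)x_j\le16\Gamma^4a^2v$.*

*(b) If $S$ is feasible and $H_S(\tau)\ge C/2$ in every segment, then purchases at or after the times $\tau$ contribute $O(v/\Lambda)$ to $R(S)$.*

### 4.2. From the True Model to the Sample

Set
$$\delta=\frac{\eta v\,e^{-2C}}{100(N+1)^{2d+1}},\qquad \delta_1=8(N+1)^{2d}\delta\le\frac{\eta v}{N}.$$
Consider, for all segments, all $A\subseteq[N]$, all $j$, and all $t\le\infty$, the events
$$\{A\subseteq E(t)\},\quad\{A\subseteq E_j,\ T_j<t\},\quad\{A\subseteq E_j,\ T_j<t\wedge T_0\},\quad\{A\cap E_j=\emptyset,\ T_j<t\wedge T_0\}.$$
Call the sample *good* if the frequency of each is within $\delta$ of its probability.

As a function of $t$, each probability is the distribution function of a variable that may be infinite. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the chance of a uniform error above $\delta$ by $2e^{-2K\delta^2}$ (Massart 1990). There are at most $m2^N(3N+1)$ such functions. For a suitable $D=\Lambda^{O(1)}$, the condition $K\ge K_0/v^2$ thus implies that $K\ge1/\delta$ and that the sample is good with probability at least $1-\beta$. We assume from now on that it is good. In particular, $|\hat R-R|\le N\delta$.

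Fix a grid. Ineligible products contribute nothing, by Lemma 2(b), and we omit them from all sums. In each segment put $w_j=H_j(\tau)$ and $c_j=c_j(\tau)$, and let $V=144\Gamma^4C^2v$.

**Lemma 6.** *On $Q$, each segment satisfies $C/2\le w\cdot x\le3C$ and $c\cdot x\le V$.*

The sample itself does not satisfy (3), since a long exclusion set typically occurs only once. We recover a version of (3) for functions that are close to low-degree polynomials. Write $w_A=\prod_{j\in A}w_j$, and define $x_A$ likewise.

**Definition 1.** A function $f$ from the sampled exclusion sets of a segment to $[0,1]$ is *tame* if there are numbers $y_A\in[0,1]$, indexed by sets of at most $d$ eligible products and nonincreasing under inclusion, such that
$$\Big|f(E)-\sum_{A\subseteq E,\,|A|<d}(-1)^{|A|}y_A\Big|\le\sum_{A\subseteq E,\,|A|=d}y_A,\qquad \sum_{|A|=k}y_Aw_A\le\frac{(3C)^k}{k!}\quad(k\le d).$$

For a solution $\mu$, we use the notation
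$$p_j=\mu[x_j],\qquad f(E)=\mu[1-z_E],\qquad f_j(E)=\frac{\mu[x_j(1-z_E)]}{p_j},\qquad\pi(E)=\prod_{j\in E}(1-p_j),$$
with $f_j=f$ if $p_j=0$.

**Lemma 7.** *If $\mu$ has level at least $d+2$, then $f$, every $f_j$, $\pi$, and the zero function are tame.*

Let $\|h\|^2=\sup_{t\le\tau}\hat{\mathbb E}\,h(E(t))^2$. The following is the central estimate.

**Proposition 2.** *If $h$ is a difference of two tame functions and $j$ is eligible, then*
$$\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}h(E_j)^2\big]\lesssim\Gamma w_j(\|h\|^2+\eta)+\delta_1, \tag{4}$$
$$\alpha r_j\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\wedge T_0\}h(E_j)^2\big]\lesssim\Gamma c_j(\|h\|^2+\eta)+\delta_1. \tag{5}$$
*If $h$ is also nonnegative, nonincreasing along sampled rankings, and zero on sets containing $j$, then*
$$w_j\,\hat{\mathbb E}\,h(E(\tau))^2\lesssim\Gamma\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}h(E_j)^2\big]+\Gamma^2\eta w_j+\Gamma\delta_1. \tag{6}$$

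These bounds hold for all such $h$ at once, so they apply to solutions computed from the sample.

### 4.3. Conditioning and Rounding

Define
$$\theta_j=\frac1{2m}\sum_g\Big(\frac{w_j^g}{3C}+\frac{c_j^g}{V}\Big).$$
Lemma 6 gives $\theta\cdot x\le1$ on $Q$. In each segment, $w_j\le6mC\theta_j$ and $c_j\le2mV\theta_j$. We measure the correlation in segment $g$ by
$$\xi_g(\mu)=\eta+\sum_j\theta_jp_j\|f_j-f\|_g^2.$$

**Proposition 3.** *For every level-$L$ solution $\mu$, there is a random $\mu'$, obtained by conditioning on fewer than $I$ slacks, such that $\mu'[F_\tau]$ has mean $\mu[F_\tau]$ and each $\xi_g(\mu')$ has mean $O(\eta)$.*

**Proposition 4.** *Every solution $\mu$ of level at least $d+2$ satisfies*
$$\mu[F_\tau]-\hat R(p)\lesssim V\Lambda^2\sum_g\xi_g(\mu)^{1/4}.$$

**Proposition 5.** *Every level-$L$ solution satisfies $\mu[F]-\mu[F_\tau]\lesssim\epsilon$.*

Stated in words, conditioning makes the correlation small, small correlation makes rounding accurate, and the relaxation gains little from late purchases.

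### 4.4. Proof of Theorem 1

The case $B\le\Lambda^3$ follows from $|\hat R-R|\le N\delta$. Otherwise, there are $(KN)^{\Lambda^{O(1)}}$ grids and conditioning sequences, and the linear programs have size of the same order. This gives the running time. Part (a) follows from Lemma 1.

Let $\mu$ maximize $\mu[F_\tau]$ for some grid. By Propositions 3 and 4 and Jensen's inequality, one of the vectors $p$ examined in Step 3 satisfies
$$\mu[F_\tau]-\hat R(p)\lesssim mV\Lambda^2\eta^{1/4}\lesssim m\Gamma^4\Lambda^{-5}v\le v/\Lambda.$$
Lemma 3 then shows that, for every grid and every level-$L$ solution,
$$\hat R(\hat S)\ge(1-2\epsilon)\,\mu[F_\tau]-O(\epsilon v). \tag{7}$$

For (b), note that $\mu[F_\tau]\le1$. Hence (7) and Proposition 5 give $\bar v\le\hat R(\hat S)+O(\epsilon)$. Part (a) and $|\hat R-R|\le N\delta$ now give $R(\hat S)\ge v^*-O(\epsilon)$.

For (c), let $S^*$ be optimal, and use Lemma 1 to choose a grid whose polytope contains it. Lemma 6 gives $H_{S^*}(\tau)\ge C/2$ in every segment. By Lemma 5(b) and goodness of the sample, $F_\tau$ is at least $(1-O(\epsilon))v^*$ at $S^*$. Applying (7) to evaluation at $S^*$ yields $R(\hat S)\ge(1-O(\epsilon))v^*$. Rescaling $\epsilon$ completes the proof. ∎

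## 5. The Cost of Dependence

The randomized exponential time hypothesis asserts that, for some $\sigma>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\sigma n})$.

**Theorem 2.** *Under this hypothesis, there is $\epsilon_0>0$ with the following property. For no $\sigma\in(0,1)$ does a randomized algorithm, running in time $N^{O(\Gamma^{1-\sigma})}$ times a polynomial in the input length, find an assortment of revenue at least $v^*-\epsilon_0$ with probability $2/3$ on all instances satisfying Assumptions 2 and 3. This holds even for explicitly given mixed logit models with $m=1$, $B=N$, revenues in $\{1/2,1\}$, and $v^*\ge1/3$.*

Thus, for a fixed small accuracy, the best exponent is a fixed power of $\Gamma$ at most and $\Gamma^{1-o(1)}$ at least.

## 6. Conclusion and Future Work

Under weak dependence, one simulation-based algorithm solves assortment optimization to any fixed accuracy, in the senses of Theorem 1. We close with three directions.

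1. **Lower levels.** We have not optimized the exponents. How much of the gap of the exclusion set formulation do one or two levels of lifting remove?

2. **Stronger dependence.** Assumption 2 need not hold with constant $\Gamma$ for nested logit or correlated probit. Does an averaged version suffice?

3. **Pricing.** Copies of one product at different prices are perfectly dependent. Handling such groups could give an approximation scheme for unit-demand pricing under Markov random fields.

## Appendix A. Proof of Proposition 1

Suppose that, given some information that determines $E(t)$, the hazard rate of $T_j$ lies in $[h_j(t),\Gamma h_j(t)]$ for a deterministic $h_j$. The hazard rate given only $E(t)=E$ and the unconditional hazard rate are averages of these rates, so both lie in that interval. By Bayes' rule, their ratio is the ratio of the two probabilities in Assumption 2. That assumption therefore holds.

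This settles (a) and (d). For (c), condition on $W$ and the other noise terms. The ratio of the noise density to its distribution function is $e^{-u}$ for Gumbel noise and $1/(1+e^u)$ for logistic noise. Both have 1-Lipschitz logarithms, so the hazard varies with $W_j$ by a factor of at most $e^{2\kappa}$. In (a) and (c), Assumption 3 holds because $U_0$ is independent of the other utilities.

For (b), condition on all utilities except $U_j$. Its density is then proportional to $e^{\psi_j}$ times a function with values in $[e^{-\Delta},e^\Delta]$. The conditional hazard and survival function of $T_j$ are thus within a factor $e^{2\Delta}$ of those under the density proportional to $e^{\psi_j}$. Taking $j\in[N]$ gives Assumption 2, and taking $j=0$ gives Assumption 3. ∎

## Appendix B. Omitted Proofs from Section 3

**Proof of Lemma 1.** Comparing sums with integrals gives
$$\log\frac{K+1}{K_j(t)+1}\le\hat H_j(t)\le\log\frac K{K_j(t)}. \tag{8}$$
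Hence $\hat H_j(t)\le2C$ implies $K_j(t)\ge Ke^{-2C}/2\ge1/\eta$.

Fix a nonempty feasible $S$ and a segment. The step function $\sum_{j\in S}\hat H_j$ starts at zero and eventually exceeds $2C$. Sampled arrival times are almost surely distinct, so each jump from a value at most $2C$ has size at most $\eta$. We can therefore choose $t_1,\dots,t_M$ successively so that each increment lies in $[\eta,2\eta]$. The total lies in $[C,2C]$. Doing this in every segment gives (2) and makes every product of $S$ eligible. ∎

**Proof of Lemma 2.** The point $(\mu[x],\mu[z])$ lies in $Q$, so $Q$ is nonempty. For a product $j$ that heads a sampled ranking,
$$1=(1-z_{\{j\}})+(z_{\{j\}}-z_\emptyset)+z_\emptyset$$
is a sum of slacks. By Farkas' lemma, every affine function that is nonnegative on $Q$ is thus a nonnegative combination of slacks. This proves (a).

All variables lie in $[0,1]$ on $Q$. So (a) gives $0\le\mu[qP]\le\mu[q]$ for monomials $P$, which proves the second statement of (b). The first follows from the definition.

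For (c), we may assume that $P$ is a monomial. With $y=z_{E\cup\{j\}}-z_E$,
$$y-x_j(1-z_E)=(1-x_j)y-x_j(1-z_{E\cup\{j\}}).$$
On $Q$ we have $0\le y\le x_j$ and $0\le1-z_{E\cup\{j\}}\le1-x_j$. After multiplying by $P$ and applying $\mu$, both terms on the right lie between $0$ and $\mu[x_j(1-x_j)P]=0$. ∎

**Proof of Lemma 3.** Include each $j$ independently with probability $(1-1/\Lambda)p_j$. For $j\notin E$, the event $\{j\in S,\ S\cap E=\emptyset\}$ retains at least a $1-1/\Lambda$ fraction of its probability under $p$. Given this event, $|S\setminus\{j\}|$ has mean at most $(1-1/\Lambda)B$ and variance at most $B$. By Chebyshev's inequality, it reaches $B$ with probability at most $\Lambda^2/B\le1/\Lambda$.

Hence $\hat R(S)\mathbb I\{|S|\le B\}$ has mean at least $(1-1/\Lambda)^2\hat R(p)$. Its conditional means require only distributions of sums of independent Bernoulli variables, which dynamic programming computes. The method of conditional expectations therefore finds a set that attains at least the mean. If that set is infeasible, the mean is zero and we return $\emptyset$. ∎

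## Appendix C. Omitted Proofs from Section 4.1

**Proof of Lemma 4.** Split the event $A\subseteq E(t)$ according to the last product of $A$ to arrive. By (3) and induction on $|A|$,
$$\mathbb P(A\subseteq E(t))\le\Gamma\sum_{j\in A}\int_0^t\mathbb P(A\setminus\{j\}\subseteq E(u))\,dH_j(u)\le\Gamma^{|A|}\sum_{j\in A}\int_0^t\prod_{i\in A\setminus\{j\}}H_i\,dH_j.$$
The last sum equals $\prod_{j\in A}H_j(t)$, since the $H_j$ are continuous.

Next, $G(u)=\mathbb P(A\cap E(u)=\emptyset)$ is continuous, $G(0)=1$, and
$$-dG(u)=\sum_{j\in A}\mathbb P(T_j\in du,\ A\cap E_j=\emptyset).$$
By (3), this measure lies between $\Gamma^{-1}G\,dH_A$ and $\Gamma G\,dH_A$. Integrating $d\log G$ gives both bounds up to the first zero of $G$. The lower bound shows that $G$ has no zero in $[0,t]$. ∎

**Proof of Lemma 5.** (a) When $v=1$ and $s\equiv1$, use $c_j(t)\le H_j(t)$. Otherwise Assumption 3 holds. For $j\in S\subseteq\{i:x_i>0\}$, Assumption 3, (3) and Lemma 4 give
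$$\mathbb P(T_j<T_0,\ S\cap E_j=\emptyset)\ge\Gamma^{-2}e^{-\Gamma H_{S\setminus\{j\}}(t)}\int_0^ts\,e^{-\Gamma H_j}\,dH_j\ge\frac{e^{-\Gamma H_{S\setminus\{j\}}(t)}}{2\Gamma^3a}\int_0^ts\,dH_j.$$
The last step uses Chebyshev's integral inequality for the nonincreasing functions $s$ and $e^{-\Gamma H_j}$, together with $(1-e^{-y})/y\ge1/(1+y)$.

Now include each $j$ in $S$ independently with probability $x_j/(4\Gamma a)$. The event $|S\setminus\{j\}|\ge B$ has probability at most $1/4$, and $\Gamma H_{S\setminus\{j\}}(t)$ has mean at most $1/4$. So $\mathbb I\{|S\setminus\{j\}|<B\}e^{-\Gamma H_{S\setminus\{j\}}(t)}$ has mean at least $1/2$. Since $R(S)\mathbb I\{|S|\le B\}\le v^*$, taking means yields
$$v^*\ge\sum_j\frac{x_j}{4\Gamma a}\cdot\frac12\cdot\frac{c_j(t)}{2\Gamma^3a}.$$

(b) In a given segment, let $u_a$ be the first time at which $H_S=a$. These times exist by continuity, and $u_{\Lambda^2}\le\tau$. Almost surely some product of $S$ arrives before $\sup_au_a$. By (3), Lemma 4 and part (a), purchases in $[u_a,u_{a+1})$ contribute at most
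$$\Gamma e^{-a/\Gamma}\sum_{j\in S}c_j(u_{a+1})\le16\Gamma^5(a+1)^2e^{-a/\Lambda}v.$$
The sum over segments and integers $a\ge\Lambda^2$ is $O(\Lambda^{10}e^{-\Lambda}v)=O(v/\Lambda)$. ∎

## Appendix D. Omitted Proofs from Section 4.2

**Proof of Lemma 6.** For eligible $j$, we have $K_j(\tau)/K\ge e^{-2C}/2$. The two bounds in (8) then differ by at most $1/K_j(\tau)\le2e^{2C}\delta$. By goodness, $\log(K/K_j(\tau))$ is within $4e^{2C}\delta$ of $w_j$. Hence $|\hat H_j(\tau)-w_j|\le\eta/N$. Together with (2) and eligibility, this gives $C/2\le w\cdot x\le3C$ and $w_j\le3C$. Now apply Lemma 5(a) with $a=3C$. ∎

**Proof of Lemma 7.** For $f$, take $y_A=\mu[x_A]$. These numbers lie in $[0,1]$ and are nonincreasing by Lemma 2(a). The same lemma gives
$$k!\sum_{|A|=k}y_Aw_A\le\mu[(w\cdot x)^k]\le(3C)^k.$$
Fix a sampled ranking that begins with the set $E$. Telescoping along it and using Lemma 2(c), we find for $|A|<d$ that
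$$\mu[x_A(1-z_E)]=\mu[x_A]-\sum_{j\in E}\mu[x_Ax_j(1-z_{E_j})].$$
Applying this identity $d$ times gives
$$f(E)=\sum_{A\subseteq E,\,|A|<d}(-1)^{|A|}y_A+(-1)^d\sum_{A\subseteq E,\,|A|=d}\mu[x_A(1-z_{E_{j(A)}})],$$
where $j(A)$ is the earliest product of $A$. Each term in the last sum lies in $[0,y_A]$, so $f$ is tame.

For $f_j$, apply the same argument to $\mu$ conditioned on $x_j$. For $\pi$, take $y_A=\prod_{j\in A}p_j$, and use the Bonferroni inequalities and $w\cdot p\le3C$. For the zero function, take $y=0$. ∎

**Proof of Proposition 2.** Let $\bar h$ be the difference of the two alternating sums from Definition 1, and let $\varrho$ be the sum of the two error bounds. Both are defined on all subsets of $[N]$, and $|h-\bar h|\le\varrho$ on sampled sets.

*The remainder is small.* For one tame function and $t\le\tau$, Lemma 4 and $y_{A'}\le y_{A'\setminus A}$ give
$$\mathbb E\Big(\sum_{A\subseteq E(t),\,|A|=d}y_A\Big)^2\le\sum_{|A|=d}\Gamma^dy_Aw_A\sum_{|A'|=d}\Gamma^{|A'\setminus A|}y_{A'\setminus A}w_{A'\setminus A}\le\frac{(3\Gamma C)^d}{d!}\,2^de^{3\Gamma C}.$$
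Here $2^d$ counts the choices of $A'\cap A$. Since $d!\ge(d/e)^d$ and $d\ge6e^2\Gamma C$, the last expression is at most $e^{3\Gamma C-d}\le\eta$. Hence
$$\mathbb E\,\varrho(E(t))^2\le4\eta\qquad(t\le\tau). \tag{9}$$

*Polynomials have accurate empirical means.* Each of $\bar h^2$, $\varrho^2$ and $\bar h^2\,\mathbb I\{j\notin E\}$ is a linear combination of indicators $\mathbb I\{A\subseteq E\}$, with absolute coefficients summing to at most $8(N+1)^{2d}$. By goodness, its true and empirical means differ by at most $\delta_1$. This holds at $E(t)$, and also at $E_j$ on either of the events $\{T_j<\tau\}$ and $\{T_j<\tau\wedge T_0\}$. Using $\bar h^2\le2h^2+2\varrho^2$ on the sample, together with (9), we obtain
$$\mathbb E\,(\bar h^2+\varrho^2)(E(t))\lesssim\|h\|^2+\eta\qquad(t\le\tau). \tag{10}$$

*Proof of (4) and (5).* By $h^2\le2\bar h^2+2\varrho^2$, the previous paragraph, and (3),
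$$\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}h(E_j)^2\big]\lesssim\mathbb E\big[\mathbb I\{T_j<\tau\}(\bar h^2+\varrho^2)(E_j)\big]+\delta_1\le\Gamma\int_0^\tau\mathbb E\,(\bar h^2+\varrho^2)(E(t))\,dH_j(t)+\delta_1.$$
Now (10) gives (4). For (5), the middle expectation has the extra factor $\mathbb I\{T_j<T_0\}$. Conditioning on $T_1,\dots,T_N$ bounds this factor by $s(T_j)$. So $dH_j$ is replaced by $s\,dH_j$, and multiplying by $\alpha r_j\le1$ gives (5).

*Proof of (6).* For $t\le\tau$, the additional hypotheses and (9) give
$$\hat{\mathbb E}\,h(E(\tau))^2\le\hat{\mathbb E}\big[h(E(t))^2\,\mathbb I\{j\notin E(t)\}\big]\lesssim\mathbb E\big[\bar h(E(t))^2\,\mathbb I\{j\notin E(t)\}\big]+\eta.$$
Integrating against $dH_j$ on $[0,\tau)$ and using the lower bound in (3),
$$w_j\,\hat{\mathbb E}\,h(E(\tau))^2\lesssim\Gamma\,\mathbb E\big[\mathbb I\{T_j<\tau\}\bar h(E_j)^2\big]+\eta w_j.$$
Replace the last expectation by its empirical version, at a cost of $\delta_1$, and use $\bar h^2\le2h^2+2\varrho^2$. By (3) and (9), $\hat{\mathbb E}[\mathbb I\{T_j<\tau\}\varrho(E_j)^2]\le4\Gamma\eta w_j+\delta_1$. This proves (6). ∎

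## Appendix E. Omitted Proofs from Section 4.3

**Proof of Proposition 3.** Since $\theta\cdot x\le1$ on $Q$, the proof of Lemma 2 provides an identity
$$1=\sum_j\theta_jx_j+\sum_q\gamma_qq,$$
where $q$ ranges over slacks and $\gamma_q\ge0$. In one step, choose a term of this identity with probability equal to its value under the current solution, and condition on its slack. Repeat this $I$ times. By Lemma 2(b), the value of any affine function forms a martingale.

Consider the potential
$$\Phi=\sum_g\sum_{b=1}^M\hat{\mathbb E}_g\,f(E(t_b))^2\in[0,mM].$$
Each $f(E)$ is a martingale, so the expected increase of $\Phi$ in a step is the corresponding sum of expected squared changes. Keeping only the outcomes that come from the terms $\theta_jx_j$, this increase is at least
$$X=\sum_j\theta_jp_j\sum_g\sum_b\hat{\mathbb E}_g\,(f_j-f)(E(t_b))^2.$$
As $I=mM/\eta$, there is a fixed step whose unconditional expected increase is at most $\eta$. Let $\mu'$ be the solution just before that step. Then $X$ has mean at most $\eta$ at $\mu'$, and $\mu'[F_\tau]$ has mean $\mu[F_\tau]$.

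It remains to treat times between grid points. For any solution and $t\in[t_{b-1},t_b]$, constraints (1) give
$$0\le f(E(t))-f(E(t_b))\le\min\Big\{1,\sum_ip_i\,\mathbb I\{t_{b-1}\le T_i<t_b\}\Big\}.$$
Each arrival adds at least $1/K$ to $\hat H_i$. So (2) bounds the empirical mean square of this difference by $2\eta$. The same holds for $f_j$, which comes from another solution. Therefore
$$\|f_j-f\|_g^2\le3\sum_b\hat{\mathbb E}_g\,(f_j-f)(E(t_b))^2+12\eta.$$
Since $\theta\cdot p\le1$, we conclude that $\xi_g(\mu')\le3X+13\eta$. ∎

**Proof of Proposition 4.** Fix a segment and write $\xi=\xi_g(\mu)\in[\eta,2]$. For a sampled pair, Lemma 2(c) gives $f(E)-f(E\cup\{j\})=p_jf_j(E)$. Consequently,
$$(f-\pi)(E\cup\{j\})=(1-p_j)(f-\pi)(E)-p_j(f_j-f)(E).$$
Since $f(\emptyset)=\pi(\emptyset)$ and $|f-\pi|\le1$, telescoping along each ranking gives
$$\|f-\pi\|^2\le\sum_jp_j\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}\,|f_j-f|(E_j)\big].$$
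By (2), $\sum_jp_j\hat{\mathbb P}(T_j<\tau)\le2C$. By (4) and $w_j\le6mC\theta_j$,
$$\sum_jp_j\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}(f_j-f)(E_j)^2\big]\lesssim m\Gamma C\xi.$$
The Cauchy–Schwarz inequality now yields
$$\|f-\pi\|^2\lesssim C\sqrt{m\Gamma\xi}\lesssim\Lambda^3\sqrt\xi. \tag{11}$$

The contribution of the segment to $\mu[F_\tau]-\hat R(p)$ is at most
$$Y=\sum_jp_j\,\alpha r_j\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\wedge T_0\}\,|f_j-\pi|(E_j)\big].$$
Because $\alpha r_j\mathbb P(T_j<\tau\wedge T_0)\le c_j$, the total weight in this sum is at most $c\cdot p+N\delta\lesssim V$. By (5), (11) and $c_j\le2mV\theta_j$, the same sum with $|f_j-\pi|$ squared is at most a constant times
$$\Gamma\sum_jc_jp_j\big(\|f_j-f\|^2+\|f-\pi\|^2+\eta\big)+N\delta_1\lesssim\Gamma V\big(m\xi+\Lambda^3\sqrt\xi\big)\lesssim V\Lambda^4\sqrt\xi.$$
A second use of Cauchy–Schwarz gives $Y\lesssim V\Lambda^2\xi^{1/4}$. Summing over segments completes the proof. ∎

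**Proof of Proposition 5.** Let $G_g=\hat{\mathbb E}_g\,f(E(\tau))$. Along a ranking, the increments of $z$ after time $\tau$ sum to at most $1-z_{E(\tau)}$. Since revenues are at most one, $\mu[F]-\mu[F_\tau]\le\sum_g\alpha_gG_g$.

Fix a segment and a product with $p_j>0$. If $j\in E$, then $z_E\ge x_j$ on $Q$, so $0\le p_jf_j(E)\le\mu[x_j(1-x_j)]=0$. Thus (6) applies to $h=f_j$. Moreover, Lemma 2(c) gives
$$\sum_jp_j\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}f_j(E_j)^2\big]\le\sum_jp_j\,\hat{\mathbb E}\big[\mathbb I\{T_j<\tau\}f_j(E_j)\big]=\hat{\mathbb E}\,\mu[z_{E(\tau)}]\le1.$$
Multiplying (6) by $p_j$ and summing, we get
$$\sum_jp_jw_j\,\hat{\mathbb E}\,f_j(E(\tau))^2\lesssim\Gamma+\Gamma^2\eta C+\Gamma N\delta_1\lesssim\Gamma.$$
On the other hand, Lemmas 2(a) and 6 give
$$\sum_jp_jw_j\,\hat{\mathbb E}\,f_j(E(\tau))=\hat{\mathbb E}\,\mu\big[(w\cdot x)(1-z_{E(\tau)})\big]\ge CG_g/2.$$
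Since $w\cdot p\le3C$, Cauchy–Schwarz yields $C^2G_g^2\lesssim C\Gamma$. Hence $G_g\lesssim\sqrt{\Gamma/C}\le\epsilon$. ∎

## Appendix F. Proof of Theorem 2

We use a standard consequence of the sparsification lemma (Impagliazzo et al. 2001), quasilinear-size PCPs (Dinur 2007), and the reduction to maximum cut of Papadimitriou and Yannakakis (1991). Under the randomized exponential time hypothesis, there is $\epsilon_1>0$ such that, for every $\sigma>0$, no randomized algorithm running in time $2^{O(n^{1-\sigma})}$ finds, in every $n$-vertex graph, a cut whose fraction of the edges is within $\epsilon_1$ of the maximum.

Given a graph, create a product of revenue $1/2$ for each vertex and one premium product of revenue $1$, so that $N=n+1$. Fix a small rational $\omega>0$. A customer draws a uniformly random ordered edge $(i,j)$ and follows one of two logit models, each with probability $1/2$:

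- products $i$ and $j$ both have weight $\omega^{-1}$;
- product $i$ has weight $\omega^{-2}$, and the premium product has weight $\omega^{-1}$.

In both models, the no-purchase option has weight $1$ and every other product has weight $\omega/N$. All product weights lie in $[\omega/N,\omega^{-2}]$. By Proposition 1(c), the whole population is one segment satisfying Assumptions 2 and 3 with $\Gamma=N/\omega^3$.

Adding the premium product never lowers revenue, so assume that it is offered. Let $x$ indicate the offered vertices. Up to $O(\omega)$, the two models yield revenues $(x_i+x_j-x_ix_j)/2$ and $1-x_i/2$. Averaging over ordered edges gives
$$R=\frac12+\frac18\,\mathrm{cut}(x)\pm O(\omega),$$
where $\mathrm{cut}(x)$ is the fraction of edges cut. In particular, $v^*\ge1/3$ for small $\omega$.

An assortment within $\epsilon_0$ of optimal thus gives a cut within $8\epsilon_0+O(\omega)$ of the maximum. Choose the constants $\epsilon_0$ and $\omega$ so that this is below $\epsilon_1$. An algorithm as in the theorem would find such a cut in time $2^{O(n^{1-\sigma}\log n)}$, a contradiction. ∎
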